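# Conservative Contextual Linear Bandits with Calibrated Forecasts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bandit models with hidden contexts assume that the context is a sample from the distribution shown to the learner. In applications that distribution is a forecast, and a forecast is at best right on average. We remove the assumption. The contexts are arbitrary, and the forecasts are judged only by a decision-calibration error $\Gamma$, which can stay bounded even when every forecast is wrong. We give an algorithm that does not know $\Gamma$, satisfies the conservative constraint with high probability however poor the forecasts are, and has regret $\tilde O(d\sqrt T+d^{3/2}\Gamma+d^2/\epsilon)$. Here $d$ is the dimension, $T$ the horizon and $\epsilon$ the per-round slack in the constraint. We prove that the term $d^{3/2}\Gamma$ is necessary up to logarithms. The other two terms are known to be necessary. We also give a polynomial-time variant, and show that calibration at the final round alone does not suffice.

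## I. Introduction

Many repeated decisions are made before the circumstances that determine their outcome are known. Bandits with context distributions [2] model this situation. The learner is shown a distribution over contexts, picks an action, and receives a reward that depends on a context it never sees. Lin et al. [1] added the requirement that the cumulative reward never fall below a fixed fraction of that of a baseline policy.

Both papers assume that the hidden context is drawn from the distribution shown. Consider the application behind [1], in which seeds are recommended to a farmer on the basis of weather forecasts. The assumption says that each forecast is the exact law of the coming weather, which no forecaster can promise. What a forecaster can promise, even without a probabilistic model, is *calibration*: the errors cancel over time along each fixed rule for acting on the forecasts.

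Calibration is enough for a user who knows her utility [11], [12]. The farmer must learn hers, from rewards that mix the effect of her choice with the error of the forecast. Learning also means changing the decision rule, which interrupts the cancellation. We ask whether calibration is still enough, and at what price.

Our results are as follows.

- We obtain safety and regret $\tilde O(d\sqrt T+d^{3/2}\Gamma+d^2/\epsilon)$ on every fixed sequence of contexts and forecasts. The bound does not depend on the number of actions or of distinct forecasts (Theorem 1).
- At the cost of higher powers of $d$, the same holds in polynomial time and against an adaptive environment (Theorem 2).
- A forecaster who does not know the reward parameter can give the learner $\sqrt T$ regret on an arbitrary context sequence (Corollary 1).
- Every algorithm has worst-case regret $\tilde\Omega(\min\{T,d^{3/2}\Gamma\})$, even without noise or constraints (Theorem 3). If the errors cancel only over the whole horizon, the regret can be linear for exponentially long (Theorem 4).

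Section II sets up the problem and Section III reviews earlier work. Section IV describes the algorithms, Section V analyzes them, and Section VI proves the lower bounds. Section VII concludes.

## II. Notations and Problem Formulation

The action set $\mathcal X$ and the context set $\mathcal C$ are finite but arbitrarily large. Each pair has a known feature $\phi_{x,c}\in\mathbb R^d$ and mean reward $r(x,c)=\langle\theta^\star,\phi_{x,c}\rangle$, where $\theta^\star$ is unknown. The horizon is $T\ge d$.

Before play, the environment fixes forecasts $\mu_t$, true context laws $\nu_t$, and baseline actions $b_t$. In round $t$ the learner sees $\mu_t$ and $b_t$ and chooses $x_t$. A context $c_t\sim\nu_t$ is drawn independently, and the learner observes $y_t=r(x_t,c_t)+\eta_t$. It never sees $\nu_t$ or $c_t$. The model of [1], [2] has $\nu_t=\mu_t$. Taking each $\nu_t$ to be a point mass gives an arbitrary context sequence.

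**Assumption 1.** Given everything drawn before it, $\eta_t$ is centered and $1$-subGaussian.

**Assumption 2.** For known $A,D>0$, all features satisfy $\|\phi_{x,c}\|\le D$, and $\theta^\star$ lies in
$$\Theta=\{\theta:\|\theta\|\le A,\ \langle\theta,\phi_{x,c}\rangle\in[0,1]\text{ for all }x,c\}.$$

**Assumption 3.** The baseline reward $r(b_t,c_t)$ is revealed at the end of round $t$, and is at least a known $r_\ell>0$.

Let $\bar\psi_{x,\mu}=\mathbb E_{c\sim\mu}\phi_{x,c}$. The *greedy rule* of $\theta\in\mathbb R^d$ is $\pi_\theta(\mu)=\arg\max_x\langle\theta,\bar\psi_{x,\mu}\rangle$, with ties broken by a fixed order on $\mathcal X$. As in [1], we set $x_t^\star=\pi_{\theta^\star}(\mu_t)$ and minimize
$$\mathcal R_T=\sum_{t=1}^T\big(r(x_t^\star,c_t)-r(x_t,c_t)\big)$$
subject to
$$\sum_{s\le t}r(x_s,c_s)\ge(1-\alpha)\sum_{s\le t}r(b_s,c_s)\quad\text{for all }t\le T.\tag{1}$$
Here $\alpha\in(0,1)$, and we put $\epsilon=\alpha r_\ell$.

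**Calibration error.** Let $e_t(x)=\mathbb E_{c\sim\nu_t}r(x,c)-\langle\theta^\star,\bar\psi_{x,\mu_t}\rangle$. We define $\Gamma$ as the smallest number such that
$$\Big|\sum_{t\in I}e_t(\pi_\theta(\mu_t))\Big|\le\Gamma\quad\text{and}\quad\Big|\sum_{t\in I}e_t(b_t)\Big|\le\Gamma\tag{2}$$
for every interval $I$ of rounds and every $\theta\in\mathbb R^d$. Thus someone who keeps to one greedy rule, or to the baseline, earns what the forecasts predict, up to $\Gamma$. This is a time-uniform form of decision calibration [11]. Always $\Gamma\le T$, and $\Gamma=0$ when $\nu_t=\mu_t$.

For example, take $d=1$, a single action and $\theta^\star=1/2$. Let the forecast features alternate $1,\frac14$ while the true features alternate $\frac14,1$. Then $\Gamma=3/8$, although the absolute errors sum to $3T/8$. The least-squares estimate used in [1], [2] converges to $4/17$, so its confidence sets shrink around the wrong point.

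**Notation.** We write
$$\psi_t(\theta)=\bar\psi_{\pi_\theta(\mu_t),\mu_t},\qquad u_t(\theta)=\mathbb E_{c\sim\nu_t}r(\pi_\theta(\mu_t),c),\qquad h_t=\langle\theta^\star,\psi_t(\theta^\star)\rangle .$$
So $h_t$ is the largest reward that the forecast promises. Fix $\delta\in(0,1)$ and set
$$\iota=\Big\lceil\log_2\frac{8dT(1+AD)}{\delta}\Big\rceil,\qquad J=10d\iota,\qquad\delta_0=\frac{\delta}{6\iota T},\qquad\Gamma_1=\Gamma+1 .$$
The symbol $\lesssim$ hides absolute constants, and $\tilde O$ also hides powers of $\iota$. The numbers $K_0,K_1,K_2$ are sufficiently large absolute constants, chosen in that order. The expectation $\mathbb E_t$ is conditional on all earlier rounds and on $(\mu_t,\nu_t,b_t)$. Finally, $\|v\|_V^2=v^\top Vv$.

## III. Related Work

Conservative bandits were introduced in [4] and extended to linear and general reward models in [5], [7]. Work with context distributions [1]–[3] takes the announced distribution to be correct. With no positive lower bound on the baseline gap, the cost of the constraint stated in [1], [5] is of order $d^2/\epsilon^2$.

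Two lower bounds hold already with observed contexts. The first is $\Omega(d\sqrt T)$ for $T\ge d^2$ [25, Ch. 24]. The second, for long horizons and a baseline with reward $r_\ell$ and gap $\Delta_0$, is $\Omega\big(d^2\Delta_0/(\epsilon(\epsilon+\Delta_0))\big)$ [6]. It equals $\Omega(d^2/\epsilon)$ when $\Delta_0\ge\epsilon$.

Forecast errors could be treated as misspecification or corruption [8]–[10]. The optimal additional regret is then $d\sum_t|e_t(x_t)|$ [9], or $\sqrt d\sum_t\max_x|e_t(x)|$ for a fixed action set [10]. These bounds charge absolute errors. They are linear in $T$ in the example above, and for any forecaster that errs by a constant in each round. We charge only signed sums, and the optimal power of $d$ turns out to be different.

The work closest to our question studies forecasts for downstream decision makers [11]–[15]. There the forecaster may not know the user's utility, but the user does. Guo, Li and Mu [16] handle bandit feedback by running one copy of EXP3 for each forecast profile, at a cost that grows with the numbers of actions and profiles. Running EXP4 [17] on a net of greedy rules would give unconstrained regret $\tilde O(\sqrt{|\mathcal X|dT}+\Gamma)$. Neither approach helps for the large action sets that motivate linear models. We know of no earlier bound under (2) that is polynomial in $d$ and free of $|\mathcal X|$.

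Several of our tools have precedents. Favoring optimistic parameters when sampling is the idea of Feel-Good Thompson sampling [18]. We also use determinant doubling [19], centering of randomized actions [21], and the convex-analytic view of Thompson sampling [20]. Running subsampled copies of increasing robustness comes from [22], and staking a growing reserve follows phased aggression [23]. Nearly orthogonal actions are a standard source of lower bounds [24]. The new ingredients are the monotone reweighting and blockwise regressions of Section IV, and the decoy construction of Theorem 3.

## IV. Solution Approach: Learning from Calibrated Forecasts

Condition (2) protects only greedy rules and the baseline, so the learner plays nothing else. The learning is done by *samplers*, and a master algorithm decides when to use them.

A sampler has parameters $d\le n\le T$ and $8^{-\iota}\le p\le1$. It runs for at most $n$ consecutive rounds and may be stopped early. In each round it sees $\mu_t$ and proposes a distribution $q_t$ on parameters. With probability $p$, independently of the past, it is *fed*. This means that $\theta_t\sim q_t$ is drawn, $\pi_{\theta_t}(\mu_t)$ is played, and the sampler receives $(\theta_t,y_t)$. Let $Z_t$ be the indicator of this event. Both samplers below divide their run into blocks of length at most $L=\lceil n/d\rceil$.

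**The weighted sampler.** Let $\mathcal N$ be a maximal $1/(DT)$-separated subset of $\Theta$. A volume comparison gives $\log|\mathcal N|\le d\iota$. Each $\theta\in\mathcal N$ gains weight according to the regret that it claims the sampler is suffering. These claims are nonnegative, so weights only increase within a block. This monotonicity will carry (2) over from fixed rules to the changing mixture $q_t$.

> **Algorithm 1 (weighted sampler).**
>
> Set $\beta=K_1\sqrt{\iota n/p}$, $\mathcal B=\mathcal N$, $V=A^{-2}\mathbb I$ and $z=0$. Choose any $\hat\theta\in\mathcal N$, and give each parameter weight $1/|\mathcal N|$. In each round $t$:
>
> 1. Let $W_t=\sum_{\theta\in\mathcal B}w_t(\theta)$ and propose $q_t=w_t/W_t$.
> 2. Let $\tilde\psi_t(\theta)=\psi_t(\theta)-\mathbb E_{q_t}\psi_t$, and set $w_{t+1}(\theta)=w_t(\theta)\big(1+\langle\theta,\tilde\psi_t(\theta)\rangle/(2\beta)\big)$.
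> 3. If $W_{t+1}\ge2$ or the block has $L$ rounds, close the block:
>    - Add $\Sigma$ to $V$ and $\zeta$ to $z$, using (3).
>    - Let $\hat\theta$ minimize $\theta^\top V\theta-2\theta^\top z$ over $\mathcal B$.
>    - Remove from $\mathcal B$ all $\theta$ with $\|\theta-\hat\theta\|_V>\beta$.
>    - Rescale the remaining weights to have sum one.

**Construction of the confidence set.** We regress block totals across rules, since single rounds are unreliable. For a block $I$ with last round $\tau$, let
$$X(\theta)=\sum_{t\in I}\frac{w_t(\theta)}{w_\tau(\theta)}\tilde\psi_t(\theta),$$
$$\Sigma=\sum_{\theta\in\mathcal B}w_\tau(\theta)X(\theta)X(\theta)^\top,\qquad\zeta=\sum_{t\in I}\frac{Z_t}{p}W_t\big(X(\theta_t)-\mathbb E_{q_t}X\big)y_t.\tag{3}$$

**The perturbation sampler.** Algorithm 1 takes time exponential in $d$. Our second sampler perturbs a point estimate and uses the perturbation as an instrumental variable.

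> **Algorithm 2 (perturbation sampler).**
>
> Set $\beta=K_1\sqrt{d\iota^3n/p}$, $V=(4A)^{-2}\mathbb I$ and $\hat\theta=z=0$. In each round $t$:
>
> 1. Propose the law of $\theta_t=\hat\theta+V^{-1/2}g_t$, with $g_t$ uniform on $\{\pm1\}^d$.
> 2. Over the current block, accumulate $M=\sum_s\frac{Z_s}{p}g_s\psi_s(\theta_s)^\top$ and $\zeta=\sum_s\frac{Z_s}{p}g_sy_s$.
> 3. If $\|MV^{-1/2}\|_F\ge\beta$ or the block has $L$ rounds, close the block. Add $M^\top M/\beta^2$ to $V$, add $M^\top\zeta/\beta^2$ to $z$, and set $\hat\theta=V^{-1}z$.

**The master algorithm.** A sampler with smaller $p$ learns more slowly but tolerates a larger $\Gamma$. The master runs several at once, and departs from the baseline with a probability $P$ that it halves after a loss. It uses the constant $\Lambda=K_2d\iota^{3/2}$ with Algorithm 1, and $\Lambda=K_2d(d+AD)\iota^{5/2}$ with Algorithm 2.

> **Algorithm 3 (conservative master).**
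>
> Set $B=4\iota d$ and play the baseline for $\lceil B/\epsilon\rceil$ rounds. Then run stages, doubling $B$ after each.
>
> *Stage.* Set $S=B/(4\iota)$ and $n=\min\{T,\lceil2B/\epsilon\rceil\}$. Run attempts with $P=1,\frac12,\frac14,\dots$ as long as $P\ge1/n$, moving to the next when one fails. If all fail, play the baseline. The stage ends at the first success or after $n$ rounds.
>
> *Attempt.* Start $\iota$ fresh samplers with parameters $(n,p_i)$, where $p_i=P4^{-i}$ for $1\le i\le\iota$. Let $R_i=\Lambda\sqrt{n/p_i}$. Repeat:
>
> 1. Let $\hat G=\sum_s(y_s-r(b_s,c_s))-K_0\iota\sqrt{Pn}$, where the sum is over the attempt's departures so far. The attempt *fails* if $\hat G\le-S$ and *succeeds* if $\hat G\ge2B$.
> 2. With probability $1-P$ play $b_t$. Otherwise the round is a *departure*. Given a departure, feed each active sampler $i$ with probability $4^{-i}$, these events being disjoint. With the remaining probability, play a rule drawn from the active sampler of smallest index, without feeding it.
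> 3. Let $\hat U^i$ be $\sum_sZ^i_sy_s/p_i$, clipped to $[0,n]$. Deactivate $i$ if $\hat U^j-\hat U^i>3R_j$ for some active $j>i$.

## V. Regret Analysis

We start with two elementary tools. The first is an inequality of Freedman type.

**Lemma 1.** Let $\xi_t=g_t(f_t+\eta_t)$ or $\xi_t=g_tf_t$, where the scalars $f_t,g_t$ are determined before $\eta_t$ is drawn and $|f_t|\le1$. Suppose $\omega|g_t|\le1$ for a constant $\omega>0$. With probability at least $1-\delta'$, for all $t$,
$$\Big|\sum_{s\le t}(\xi_s-\mathbb E_s\xi_s)\Big|\le110\,\omega\sum_{s\le t}\mathbb E_sg_s^2+\frac{\log(2/\delta')}{\omega}.$$
In particular, suppose $|g_t|\le Z_t/p$, where $Z_t$ is conditionally Bernoulli with mean $p$, and $np\ge1$. With probability at least $1-\delta_0/(2dJ)$, throughout the first $n$ rounds,
$$\Big|\sum_{s\le t}(\xi_s-\mathbb E_s\xi_s)\Big|\le K_0\iota\sqrt{n/p}.\tag{4}$$

*Proof.* We have $e^x\le1+x+x^2e^{|x|}/2$ and $y^2e^{|y|}/2\le e^{2|y|}$. The conditional mean of $e^{2|f_t+\eta_t|}$ is at most $2e^4<110$. Hence
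$$\mathbb E_te^{\pm\omega\xi_t}\le\exp\big(\pm\omega\mathbb E_t\xi_t+110\,\omega^2\mathbb E_tg_t^2\big).$$
Apply Ville's inequality to the two resulting supermartingales. For (4), take $\omega=\sqrt{p/n}\le p$. ∎

**Lemma 2.** Suppose that all interval sums of $(f_t)$ have absolute value at most $F$, and that $(k_t)$ is monotone with values in $[0,k]$. Then all interval sums of $(k_tf_t)$ have absolute value at most $kF$.

*Proof.* Write $k_t=\int_0^k\mathbb 1\{k_t>a\}\,da$. Each set $\{t:k_t>a\}$ is an interval. ∎

For a sampler, let $\bar u_t=\mathbb E_{q_t}u_t$. Given $1\le\kappa\le\sqrt d$, we call the sampler *$\kappa$-good* if it has the following properties, where $I$ ranges over the intervals of its run.

- **(G1)** Always, $\sum_{t\in I}(h_t-\bar u_t)\ge-\Lambda\Gamma_1$ for all $I$.
- **(G2)** If $\kappa\Gamma_1\le\sqrt{n/p}$, then with probability at least $1-\delta_0$, $\sum_{t\in I}(h_t-\bar u_t)\le\Lambda\sqrt{n/p}$ for all $I$.

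### A. The weighted sampler

Since $\pi_\theta$ is greedy and $\theta\in\Theta$, each claim $\langle\theta,\tilde\psi_t(\theta)\rangle$ lies in $[0,1]$. Within a block, therefore, $w_t(\theta)$ and $W_t$ are nondecreasing and $1\le W_t<2$.

**Lemma 3.** Algorithm 1 always uses at most $J$ blocks.

*Proof.* During a block, all $\theta\in\mathcal B$ satisfy $\|\theta-\hat\theta\|_V\le\beta$. In the first block this holds because $\beta\ge2$. Centering gives
$$\sum_\theta w_\tau(\theta)X(\theta)=\sum_t\sum_\theta w_t(\theta)\tilde\psi_t(\theta)=0.$$
If the block closes with $W_{\tau+1}\ge2$, then by the weight update and Cauchy–Schwarz,
$$2\beta\le\sum_t\sum_\theta w_t(\theta)\langle\theta,\tilde\psi_t(\theta)\rangle=\sum_\theta w_\tau(\theta)\langle\theta-\hat\theta,X(\theta)\rangle\le\beta\sqrt{2\operatorname{tr}(V^{-1}\Sigma)}.$$
Hence $\det(V+\Sigma)\ge(1+\operatorname{tr}(V^{-1}\Sigma))\det V\ge3\det V$.

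Since $\|X(\theta)\|\le2D|I|$, we always have $V\preceq(A^{-2}+8D^2T^2)\mathbb I$. So at most $2d\iota$ blocks close in this way. At most $d$ blocks have length $L$, and at most one is unfinished. ∎

Fix $\theta^\circ\in\mathcal N$ with $\|\theta^\circ-\theta^\star\|\le1/(DT)$. Let $e^\circ_t(\theta)=u_t(\theta)-\langle\theta^\circ,\psi_t(\theta)\rangle$ and $\bar e_t=\mathbb E_{q_t}e_t^\circ$. By (2), interval sums of $e_t^\circ(\theta)$ have absolute value at most $\Gamma_1$. Apply Lemma 2 with $k_t=w_t(\theta)$, sum over $\theta$, and apply it again with $k_t=1/W_t$. This gives
$$\Big|\sum_{t\in I'}\bar e_t\Big|\le2\Gamma_1\quad\text{for every interval }I'\text{ inside a block.}\tag{5}$$

**Lemma 4.** If $d\Gamma_1^2\le n/p$, then with probability at least $1-\delta_0$ the parameter $\theta^\circ$ is never removed.

*Proof.* The updates inside a block do not use rewards, and the forecasts are fixed in advance. So the last round of a block, its weights and the vectors $X(\theta)$ are determined when the block opens. If the master stops the run early, we use the values they would have had. For a block that could not close in the available rounds, we put $X=0$.

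Fix $v=\theta'-\theta^\circ$ with $\theta'\in\mathcal N$.

*Bias.* Let $\bar\zeta$ be the sum of the conditional means of the terms of $\zeta$. Then
$$\bar\zeta=\sum_t\sum_\theta w_t(\theta)X(\theta)\big(u_t(\theta)-\bar u_t\big)=\Sigma\theta^\circ+\sum_\theta w_\tau(\theta)X(\theta)Y(\theta),$$
where
$$Y(\theta)=\sum_t\frac{w_t(\theta)}{w_\tau(\theta)}\big(e_t^\circ(\theta)-\bar e_t\big).$$
Lemma 2 and (5) give $|Y(\theta)|\le3\Gamma_1$. Therefore
$$\langle v,\bar\zeta-\Sigma\theta^\circ\rangle\le3\sqrt2\,\Gamma_1\|v\|_\Sigma\le\tfrac18\|v\|_\Sigma^2+36\Gamma_1^2 .$$

*Noise.* We have $\langle v,\zeta\rangle=\sum_tg_ty_t$ with $g_t=\frac{Z_t}{p}W_t\langle v,X(\theta_t)-\mathbb E_{q_t}X\rangle$. Since $|\langle v,\tilde\psi_t(\theta)\rangle|\le2$, we have $|g_t|\le8L/p$. Since $w_t\le w_\tau$, we have $\mathbb E_tg_t^2\le2\|v\|_\Sigma^2/p$.

Apply Lemma 1 to the whole run, with $\omega=p/(1760L)$ and $\delta'=\delta_0/|\mathcal N|$. Let $\bar\Sigma$ be the sum of the matrices $\Sigma$ over the closed blocks. With probability at least $1-\delta_0$, for all $v$ and after every block,
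$$\Big\langle v,\sum_{\text{blocks}}(\zeta-\bar\zeta)\Big\rangle\le\tfrac18\|v\|_{\bar\Sigma}^2+O(Ld\iota/p).$$

*Conclusion.* As $Ld\le2n$ and $J\Gamma_1^2\lesssim\iota n/p$, the two estimates yield
$$\langle v,z-\bar\Sigma\theta^\circ\rangle\le\tfrac14\|v\|_{\bar\Sigma}^2+O(\iota n/p).$$
Suppose $\theta^\circ\in\mathcal B$ when a block closes, and take $v=\hat\theta-\theta^\circ$. Comparing the objective at $\hat\theta$ and at $\theta^\circ$ gives
$$0\ge\|v\|_{\bar\Sigma}^2-2\langle v,z-\bar\Sigma\theta^\circ\rangle-1 .$$
Hence $\|v\|_V^2\le\|v\|_{\bar\Sigma}^2+4\lesssim\iota n/p$, with a constant independent of $K_1$. For large $K_1$ this is at most $\beta^2$, so $\theta^\circ$ is kept. ∎

**Proposition 1.** Algorithm 1 is $\sqrt d$-good.

*Proof.* Let $\rho_t=\langle\theta^\circ,\tilde\psi_t(\theta^\circ)\rangle\in[0,1]$. This is defined whether or not $\theta^\circ\in\mathcal B$. The quantity $h_t-\bar u_t$ differs from $\rho_t-\bar e_t$ by at most $1/T$. By (5) and Lemma 3,
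$$\Big|\sum_{t\in I}(h_t-\bar u_t)-\sum_{t\in I}\rho_t\Big|\le3J\Gamma_1.\tag{6}$$
This proves (G1).

For (G2), assume that $\theta^\circ$ is never removed. The total weight never exceeds $3$, so each rescaling divides by at most $3$. Using $1+x\ge e^{x/2}$ on $[0,1]$, the final weight of $\theta^\circ$ satisfies
$$3\ge w(\theta^\circ)\ge|\mathcal N|^{-1}3^{-J}\exp\Big(\frac1{4\beta}\sum_t\rho_t\Big).$$
Thus $\sum_t\rho_t\lesssim\beta d\iota$. Lemma 4 and (6) now give (G2). ∎

### B. The perturbation sampler

We call the environment *adaptive* if $(\mu_t,\nu_t,b_t)$ may depend on earlier rounds. In that case $\Gamma\le T$ denotes any number for which (2) holds on every path.

**Proposition 2.** Algorithm 2 is $1$-good, even in an adaptive environment.

*Proof.* A block that closes by the Frobenius condition at least doubles $\det V$. Also $\|V\|\le(4A)^{-2}+dD^2T^2/p^2$. So there are at most $8d\iota$ such blocks, and at most $J$ blocks in all.

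Let $m_t=\mathbb E_{q_t}\psi_t$ and $F_t(\theta)=\max_x\langle\theta,\bar\psi_{x,\mu_t}-m_t\rangle$. The function $F_t$ is convex and nonnegative. Since $q_t$ is constant in each block, (2) gives
$$\Big|\sum_{t\in I}(h_t-\bar u_t)-\sum_{t\in I}F_t(\theta^\star)\Big|\le J\Gamma.\tag{7}$$
This proves (G1). For (G2), assume $\Gamma_1\le\sqrt{n/p}$. We may also assume $np\ge d$, since otherwise $\Lambda\sqrt{n/p}\ge n$.

*Confidence.* In a block $I$,
$$\zeta-M\theta^\star=\sum_{t\in I}\frac{Z_t}{p}g_t\big(y_t-\langle\theta^\star,\psi_t(\theta_t)\rangle\big).$$
The conditional means of these terms sum to $\mathbb E_g[g\,Y(g)]$, where $Y(g)$ is the total error on $I$ of the greedy rule of $\hat\theta+V^{-1/2}g$. As $|Y(g)|\le\Gamma$, Bessel's inequality bounds the norm of this vector by $\Gamma$.

Apply (4), with $L$ in place of $n$, to each coordinate and each block. With probability at least $1-\delta_0/2$, every block has $\|\zeta-M\theta^\star\|\lesssim\iota\sqrt{n/p}$. The estimate $\hat\theta$ minimizes the nonnegative quadratic
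$$\frac{\|\theta\|^2}{16A^2}+\frac1{\beta^2}\sum_{\text{closed blocks}}\|M\theta-\zeta\|^2,$$
whose Hessian is $2V$. For large $K_1$, its value at $\theta^\star$ is at most $1/8$. Hence $\|\theta^\star-\hat\theta\|_V^2\le1/8$ at all times.

*Regret.* The compact convex set $\{\mathbb E[f(g)g]:f\text{ odd},\ |f|\le1\}$ has support function $v\mapsto\mathbb E|\langle v,g\rangle|$. By Khintchine's inequality this is at least $\|v\|/\sqrt3$. The set therefore contains $V^{1/2}(\theta^\star-\hat\theta)$. For the corresponding $f$, the point $\theta^\star$ is the mean of $\hat\theta+V^{-1/2}g$ under the density $1+f\le2$. Jensen's inequality gives
$$F_t(\theta^\star)\le2\,\mathbb E_{q_t}F_t=2\,\mathbb E\big\langle V^{-1/2}g_t,\psi_t(\theta_t)\big\rangle,$$
where the equality uses $\mathbb Eg_t=0$ and $\mathbb E\psi_t(\theta_t)=m_t$.

The right side is twice the conditional mean of the increment of $\operatorname{tr}(MV^{-1/2})$. That increment has absolute value at most $4AD\sqrt d\,Z_t/p$. Before the last round of a block, the trace is at most $\sqrt d\,\beta$. By (4), with probability at least $1-\delta_0/2$,
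$$\sum_tF_t(\theta^\star)\lesssim J\Big(\sqrt d\,\beta+\frac{AD\sqrt d}{p}\Big)+\iota AD\sqrt{\frac{dn}{p}}\lesssim d(d+AD)\iota^{5/2}\sqrt{n/p}.$$
Together with (7), this proves (G2). ∎

### C. The master algorithm

Suppose the samplers are $\kappa$-good. The arguments below allow an adaptive environment. In an attempt, let $v_t$ be the mean reward of round $t$, given the past and given that the round is a departure. Sums start at the beginning of the attempt.

**Lemma 5.** With probability at least $1-2\iota\delta_0$, at all times $t$ in an attempt,
$$\sum_{s\le t}(h_s-v_s)\le Q:=18\iota\Lambda\big(\sqrt{n/P}+\kappa\Gamma_1\big).$$

*Proof.* Call $i$ *valid* if $\kappa\Gamma_1\le\sqrt{n/p_i}$. The index $\iota$ is valid, because $n\ge d$ and $2^\iota\ge T+1$. Let $i_0$ be the smallest valid index and put $R=R_{i_0}$. All larger indices are valid, and
$$R\le2\Lambda\max\{\sqrt{n/P},\kappa\Gamma_1\}.$$

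We work on an event with two properties. First, (G2) holds for all valid samplers. With (G1), this bounds their interval sums of $h_t-\bar u^i_t$ by $R_i$ in absolute value. Second, $|\hat U^i-\sum_s\bar u_s^i|\le R_i$ while $i$ is active. This follows from (4) if $np_i\ge1$, and from the clipping otherwise.

If $i$ is valid and $j>i$, then $\hat U^j-\hat U^i\le2R_j+2R_i\le3R_j$. So valid samplers remain active.

Suppose $i<i_0$ is active in round $t$. It passed the previous comparison with $i_0$, so
$$\sum_{s\le t}(h_s-\bar u_s^i)\le R+5R+1\le7R.$$
By (G1) and $\Lambda\Gamma_1\le R$, all interval sums in its active period are at most $8R$ in absolute value.

Write $v_t=\sum_i\chi_t^i\bar u_t^i$, where $\chi_t^i$ is the probability that a departure uses sampler $i$. This probability is nondecreasing while $i$ is active, and equals $4^{-i}$ for $i>i_0$. Lemma 2 gives
$$\sum_{s\le t}(h_s-v_s)\le8i_0R+\sum_{i>i_0}4^{-i}R_i\le9\iota R\le Q.\qquad∎$$

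**Lemma 6.** With probability at least $1-\delta$, Algorithm 3 satisfies (1), and both $\sum_t(h_t-r(x_t,c_t))$ and $\mathcal R_T$ are
$$\lesssim\iota^6\big(\Lambda\sqrt T+\Lambda\kappa\Gamma+\Lambda^2/\epsilon\big).$$

*Proof.* In an attempt, let $G=\sum_s(r(x_s,c_s)-r(b_s,c_s))$ and $H=\sum_s(v_s-\mathbb E_sr(b_s,c_s))$. Apply (4) with $p=P$ to the noise on departures, and to the observed gains on departures. With probability at least $1-2\delta_0$, at all times in the attempt,
$$G\ge\hat G,\qquad|\hat G-PH|\le2K_0\iota\sqrt{Pn}.\tag{8}$$
At most $T$ attempts contain a round. Hence (8) and Lemma 5 hold for all attempts with probability at least $1-4\iota T\delta_0$. We work on this event.

*Safety.* Call the left side of (1) minus its right side the *surplus*. In each round it changes by at least $\epsilon+r(x_t,c_t)-r(b_t,c_t)$. We show by induction that each stage starts with surplus at least $B$. The initial baseline rounds ensure this for the first stage.

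A round of an attempt is played only when $G\ge\hat G>-S$. So $G\ge-S-1\ge-2S$ throughout the attempt. A stage has at most $\iota$ attempts, which together lose at most $2\iota S=B/2$. The surplus thus stays above zero, which is (1).

A stage that ends before the horizon has either a success or at least $2B/\epsilon$ rounds. Either adds at least $2B$ to the surplus, which completes the induction. Since the surplus is at most $T$, there are at most $\iota$ stages.

*Failed attempts.* Let $\Xi=\iota^3\Lambda^2/\epsilon+\iota\Lambda\kappa\Gamma_1$. Since $n\le12\iota S/\epsilon$,
$$Q\lesssim\sqrt{\Xi\,S/P}+\Xi.\tag{9}$$
We have $h_t\ge\langle\theta^\star,\bar\psi_{b_t,\mu_t}\rangle$. So (2) and Lemma 5 give $H\ge-\Gamma-Q$. If the attempt fails, (8) yields $S/P\lesssim Q$. By (9),
$$S/P\lesssim\Xi.\tag{10}$$

*Regret.* The contribution of an attempt to $\sum_t(h_t-\mathbb E_tr(x_t,c_t))$ is
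$$\sum_s(h_s-v_s)+(1-P)H.$$
For $P=1$, this is at most $Q\lesssim\iota\Lambda\sqrt T+\Xi$.

For $P<1$, the preceding attempt failed. Hence $S/P\lesssim\Xi$ by (10), and $Q\lesssim\Xi$ by (9). Before the attempt's last round, $\hat G<2B=8\iota S$. So (8) gives $H\lesssim\iota\Xi$, and the attempt contributes $O(\iota\Xi)$.

If all attempts in a stage fail, the last has $P<2/n$. Then (10) gives $n\lesssim\Xi$, which bounds the contribution of the remaining rounds.

The initial baseline rounds contribute $O(\iota d/\epsilon)$. Summing over stages and attempts,
$$\sum_t\big(h_t-\mathbb E_tr(x_t,c_t)\big)\lesssim\iota^2\Lambda\sqrt T+\iota^3\Xi.$$
Two more applications of (4), with $p=1$, show that $\sum_tr(x_t,c_t)$ and $\sum_tr(x_t^\star,c_t)$ are within $O(\iota\sqrt T)$ of the sums of their conditional means. Finally, $\sum_tu_t(\theta^\star)\le\sum_th_t+\Gamma$ by (2). ∎

We can now state the upper bounds.

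**Theorem 1.** Run Algorithm 3 with the weighted sampler. For every fixed sequence $(\mu_t,\nu_t,b_t)_{t\le T}$, with probability at least $1-\delta$, constraint (1) holds and
$$\mathcal R_T=\tilde O\Big(d\sqrt T+d^{3/2}\,\Gamma+\frac{d^2}{\alpha r_\ell}\Big).$$

*Proof.* Combine Proposition 1 and Lemma 6. ∎

**Theorem 2.** Run Algorithm 3 with the perturbation sampler, and let $d_1=d(d+AD)$. In every adaptive environment, with probability at least $1-\delta$, constraint (1) holds and
$$\mathcal R_T=\tilde O\Big(d_1(\sqrt T+\Gamma)+\frac{d_1^2}{\alpha r_\ell}\Big).$$
Each round takes $\operatorname{poly}(d,\iota)$ arithmetic operations and at most one evaluation of a greedy action and its forecast feature.

*Proof.* Combine Proposition 2 and Lemma 6. The cost per round is immediate from Algorithms 2 and 3. ∎

The calibration that Theorem 1 needs can be supplied on any context sequence. Let $\Pi$ be a finite set of action sequences $\pi=(\pi_t)$, such as the recommendations of a panel of experts. Consider a forecaster who sees $b_t$ and each $\pi_t$ before round $t$, and sees $c_t$ afterwards. The learner sees neither $\Pi$ nor the contexts.

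**Corollary 1.** There is a randomized forecaster, not depending on $\theta^\star$, with the following property. For every fixed context sequence, with probability at least $1-2\delta$, the learner of Theorem 1 satisfies (1) and
$$\max_{\pi\in\Pi}\sum_t\big(r(\pi_t,c_t)-r(x_t,c_t)\big)=\tilde O\Big(d^{3/2}\sqrt{T(d+\log|\Pi|)}+d^2/\epsilon\Big).$$

*Proof.* We use the unbiased-prediction method of [12]. Consider the tests
$$f_t(\mu,c)=\pm\langle\theta',\phi_{x,c}-\bar\psi_{x,\mu}\rangle\in[-1,1],$$
where $\theta'\in\mathcal N$, and $x$ is $\pi_\theta(\mu)$ for some $\theta\in\mathcal N$, or $b_t$, or $\pi_t$ for some $\pi\in\Pi$. Let $N$ be the number of tests and $\omega=\sqrt{\log(N/\delta)/T}$. The claim is trivial if $\omega>1$.

Fix a finite grid of forecasts that is $\omega$-dense in total variation. For any law of $c$, some grid point makes the mean of every test at most $\omega$. Weight each test in proportion to $\exp(\omega\sum_{s<t}f_s)$. By the minimax theorem, some random grid point makes the mean of the weighted test at most $\omega$ for every $c$. The forecaster announces it.

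The potential $\sum_f\exp(\omega\sum_{s\le t}f_s)$ then grows in conditional mean by a factor of at most $1+2\omega^2$ per round. By Ville's inequality, with probability at least $1-\delta$, all prefix sums of all tests are at most $3\omega T$.

Take $\theta'=\theta^\circ$. The rules in $\mathcal N$, the baseline and the sequences in $\Pi$ all have interval errors $O(\omega T)$. In particular, $\sum_tr(\pi_t,c_t)\le\sum_th_t+O(\omega T)$. For the weighted sampler, the bound on $\sum_t(h_t-r(x_t,c_t))$ in Lemma 6 uses (2) only for $\mathcal N$ and the baseline. Apply it conditionally on the forecasts, which do not depend on the learner. ∎

## VI. Lower Bounds

The bounds in this section hold for all algorithms, conservative or not, and with $\eta_t=0$. Throughout, $T\ge d\ge K\log(2T)$ for a large absolute constant $K$.

Let $k=\lfloor d/2\rfloor$. By Hoeffding's inequality for random sign vectors, there are unit vectors $a_1,\dots,a_{4T}\in\mathbb R^k$ with
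$$|\langle a_i,a_j\rangle|\le\rho:=2\sqrt{\log(4T)/k}\le\tfrac12\qquad(i\ne j).$$
We reserve a further coordinate direction $f_0$, in which $\theta^\star$ equals $1$. Any prescribed forecast error can be realized by a true context whose features differ from the forecast features only along $f_0$. We include these contexts in $\mathcal C$ for all instances of a construction, so the feature map reveals nothing about the instance.

An error budget $\Gamma$ can hide the best of these nearly orthogonal vectors until regret about $\Gamma/\rho$ has accrued. The next construction spends this budget about $d/\log T$ times. In each phase, new worthless actions attract every greedy rule that the learner could have prepared, and it must start again with rules whose budgets are unspent.

**Theorem 3.** For every $\Gamma_0>0$ there is a feature map, with $AD\le d$, for which the following holds. For every algorithm, there is an environment with $\Gamma\le\Gamma_0$ and baseline reward $1/2$ in which, with probability at least $1/2$,
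$$\mathcal R_T\gtrsim\min\Big\{\frac{T}{\sqrt{\log T}},\ \Big(\frac d{\log T}\Big)^{3/2}\Gamma_0\Big\}.$$

*Proof.* Set
$$\gamma=\sqrt{2\log(256T)},\qquad\ell=\lceil16\log(4T^2)\rceil,\qquad m=\Big\lfloor\frac{d-k-1}{\ell}\Big\rfloor,$$
$$L=\lceil T/m\rceil,\qquad\Delta=\min\Big\{\frac1{32\gamma},\frac{\Gamma_0}{2L\rho}\Big\}.$$
Then $m$ is of order $d/\log T$, and it suffices to force regret $\Delta T$. Let $f_{j,l}$, for $j\le m$ and $l\le\ell$, be further coordinate directions. Let $\mathcal G$ be the set of $g\in\{\pm1\}^k$ with $\max_i|\langle g,a_i\rangle|\le\gamma$. By Hoeffding's inequality, $\mathcal G$ contains at least a $31/32$ fraction of the cube.

*Actions.* For $j\le m$ and a key $(g_1,\dots,g_\ell)\in\mathcal G^\ell$, define a *menu of type $j$*. It lists the *decoys* $\pm2\Delta(f_{j,l}+g_l)$ for $l\le\ell$, followed by the *candidates* $\Delta a_1,\dots,\Delta a_{4T}$.

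An action $x$ is a plan that selects one item $x(\mathsf M)$ from every menu $\mathsf M$. Plans are ordered lexicographically. Each menu is also a context, with
$$\phi_{x,\mathsf M}=\tfrac12f_0+x(\mathsf M)+\varepsilon_0\sum_{\mathsf M'}x(\mathsf M'),$$
where $\varepsilon_0>0$ is chosen below. The objective $\langle\theta,\phi_{x,\mathsf M}\rangle$ separates over menus, with positive coefficients. So $\pi_\theta$ selects the same plan $x^\theta$ whichever menu is forecast: from each menu it takes the first maximizer of $\langle\theta,\cdot\rangle$. We call the plans $x^\theta$ *greedy*. The baseline is $x^0$, which always takes a decoy.

*Environment.* Draw $i^\star\le4T$ uniformly. For each $j$, independently draw a menu $\mathsf M_j$ of type $j$ with a uniform key $(g_{j,l})_l$. Set
$$\theta^\star=f_0+a_{i^\star}-\sum_{j,l}\langle g_{j,l},a_{i^\star}\rangle f_{j,l}.$$
This vector is orthogonal to every decoy in the drawn menus. Choose $\varepsilon_0$ so small that the last term of $\phi_{x,\mathsf M}$ has norm at most $1/8$, and has inner product at most $\Delta\rho L/T$ in absolute value with every possible $\theta^\star$.

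Split the rounds into at most $m$ phases of length at most $L$. In phase $j$ the forecast is the point mass on $\mathsf M_j$. Call a plan $x$ *lucky* in phase $j$ if either

- $x(\mathsf M_j)=\Delta a_{i^\star}$, or
- $x$ is greedy and takes a candidate from some $\mathsf M_{j'}$ with $j'>j$.

The true reward is $\frac12+\langle\theta^\star,x(\mathsf M_j)\rangle$ for lucky plans and $\frac12$ for all others. The plan $x^{\theta^\star}$ takes $\Delta a_{i^\star}$ from every drawn menu, and so earns $\frac12+\Delta$ per round.

*The assumptions hold.* Every item of every menu has inner product at most $4\Delta\gamma\le1/8$ with $\theta^\star$ in absolute value. The $\varepsilon_0$ term and the shift along $f_0$ contribute at most $3\Delta$ together. All rewards therefore lie in $[0,1]$. We may take $A=2\gamma\sqrt d$ and $D=1+\sqrt d/(16\gamma)$, so $AD\le d$.

Apart from the $\varepsilon_0$ term, a greedy plan has nonzero error in phase $j$ only if it takes a wrong candidate from $\mathsf M_j$ and no candidate from a later menu. This happens in at most one phase, with error at most $\Delta\rho$ per round. Hence $\Gamma\le2L\Delta\rho\le\Gamma_0$.

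*A fixed greedy plan rarely takes a candidate.* Fix $\theta$, and let $\vartheta$ be its component in $\mathbb R^k$. The plan $x^\theta$ takes a candidate from $\mathsf M_j$ only if
$$\big|\langle\theta,f_{j,l}\rangle+\langle\vartheta,g_{j,l}\rangle\big|<\|\vartheta\|/2\quad\text{for all }l\le\ell.\tag{11}$$
For uniform signs $g$, we have $\mathbb E\langle\vartheta,g\rangle^4\le3\|\vartheta\|^4$. The Paley–Zygmund inequality gives $|\langle\vartheta,g\rangle|\ge\|\vartheta\|/2$ with probability at least $3/16$. By symmetry, a given inequality in (11) then fails with probability at least $3/32$. For $g$ uniform on $\mathcal G$, it fails with probability at least $1/16$. By independence, (11) has probability at most $(15/16)^\ell\le1/(4T^2)$.

*Conclusion.* Run the algorithm on the same forecasts, with every reward replaced by $1/2$. In this run, a plan played in phase $j$ is independent of $i^\star$ and of the later keys. It is therefore lucky with probability at most $1/(4T)+m/(4T^2)\le1/(2T)$.

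With probability at least $1/2$, no lucky plan is ever played. On that event the true run coincides with this one and has regret $\Delta T$. Averaging over $i^\star$ and the keys gives a fixed environment with the same property. ∎

Calibration is often required only over the whole horizon. That is not enough for a learner, even when it is exact.

**Theorem 4.** Let $T$ be even. For every algorithm there is an environment with a constant forecast $\mu$ such that $\sum_{t=1}^T\phi_{x,c_t}=T\bar\psi_{x,\mu}$ for every action $x$, and yet $\mathcal R_T\ge T/16$ with probability at least $7/8$.

*Proof.* The actions are $0,1,\dots,4T$, and action $0$ is the baseline. With $a_0=0$, the forecast feature of action $i$ is $\frac12f_0+\frac18a_i$. Draw $i^\star\ge1$ uniformly and let $\theta^\star=f_0+a_{i^\star}$. The true reward of action $i$ is
$$\tfrac12+\tfrac14\mathbb 1\{i=i^\star\}\ \text{ in the first half},\qquad\tfrac12+\tfrac14\langle a_i,a_{i^\star}\rangle\mathbb 1\{i\ne i^\star\}\ \text{ in the second}.$$
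For every action the errors of the two halves cancel, so the features average to the forecast.

The benchmark action $i^\star$ earns $T/2+T/8$. In the first half the learner sees only the value $1/2$ until it plays $i^\star$. It therefore misses $i^\star$ throughout that half with probability at least $7/8$. It then earns at most $T/2+\rho T/8\le T/2+T/16$. Averaging over $i^\star$ gives a fixed environment. ∎

## VII. Conclusion

Safe learning with hidden contexts does not require correct context distributions. It is enough that forecast errors cancel, on every interval, along the baseline and along each greedy rule. Up to logarithms, the regret is a sum of three terms, none of which can be improved: $d\sqrt T$ for learning the reward, $d^2/(\alpha r_\ell)$ for the constraint, and $d^{3/2}\Gamma$ for the forecasts.

Our optimal bound uses time exponential in $d$ and requires that the environment not react to the learner. Theorem 2 removes both restrictions at the cost of higher powers of $d$, and we do not know whether that cost is necessary. The lower bound uses a very large action set, and the optimal dependence on the number of actions also remains open.
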